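# ASYMPTOTIC DISTRIBUTION OF STOCHASTIC APPROXIMATION PROCEDURES FOR MONOTONE REGRESSION FUNCTIONS AT ALMOST EVERY LEVEL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The procedure of Robbins and Monro [15] uses noisy observations of a vector regression function $M$ to find the point $\theta$ where $M$ reaches a level $\alpha$. Its convergence needs little more than a sign condition, but its distribution theory has rested on smoothness. Chung [3], Sacks [17] and Fabian [7] obtained asymptotic normality by linearizing the recursion at $\theta$. The efficient procedures of Venter [19], Lai and Robbins [10], and Polyak and Juditsky [14] also require a derivative there.

Constraints and jumps of $M$ destroy this linearization. Duchi and Ruan [5] obtained efficient procedures for smooth convex programs with finitely many smooth constraints. The most general result known to us is that of Davis, Drusvyatskiy and Jiang [4], who prove normality and efficiency for nonsmooth variational inequalities. They assume that the root is a smooth function of the level, that the nearby roots form a smooth "active manifold", and that the problem is regular along this manifold. Structure of this kind is available at almost every level for semialgebraic problems. A general monotone function need not have it.

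We show that monotonicity can replace all such hypotheses if a set of levels of Lebesgue measure zero is excluded. The function $M$ need not be continuous or a gradient, and the search may be confined to any closed convex set. We assume that the second moments of the observations grow at most quadratically, and that near the root the errors have convergent covariances and uniformly integrable squares. The results are as follows.

(i) For every strongly monotone $M$ and almost every $\alpha$, the Robbins-Monro procedure with the usual gains is asymptotically normal, possibly with singular covariance. The same holds under a one-sided Lipschitz condition, conditionally on convergence to a root at which the usual eigenvalue condition is satisfied (Theorems 2 and 2′).

(ii) There is one procedure, using no knowledge of $M$, with the following property. For every monotone $M$ and almost every $\alpha$ at which a root exists, it estimates the root with an asymptotically normal error of order $n^{-1/2}$ and with the efficient covariance (Theorem 3). This includes problems, such as bilinear saddle problems, where the Robbins-Monro procedure need not converge. If the observations are values of a random monotone map with a square integrable growth constant, the conditions on the errors hold automatically (Theorem 3′).

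These statements do not follow from almost everywhere differentiability of $M$, because the roots at almost all levels may lie in the null set where $M$ has no derivative. Mignot's theorem [11] gives a derivative of the root with respect to the level, but when that derivative is singular it does not suffice. In Example 1 the root is an analytic function of the level and the expected limit law is false.

The main step is Theorem 1, a property of monotone maps at almost every point. It provides test functions along which the recursion is linear on average. Such test functions are familiar from averaging theory [9]. To construct them we magnify the map at different rates in different directions. The convex sets which determine these rates are modelled on Macbeath regions [6] and on the sections of a convex function [2], although here there is no convex function. We also use the geometric view of monotone graphs developed in [1].

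Section 2 contains a density lemma for these convex sets, and Section 3 proves Theorem 1. Section 4 treats the Robbins-Monro procedure and Section 5 the efficient procedure. Section 6 discusses the limits of the results.

**2. Preliminaries.** We write $[x,y]$ for the inner product in $R^q$, $e_1,\dots,e_q$ for the coordinate vectors, $\mathbb B$ for the closed unit ball, and $\mathbb B_1$ for the convex hull of the $\pm e_i$. The transpose and Moore-Penrose inverse of a matrix $J$ are $J^\top$ and $J^+$. The letters $c,D,L$ denote positive constants which may change from one occurrence to the next.

A set of pairs $(y,z)$ is *monotone* if $[z-z',y-y']\ge0$ for any two of its members. A map is monotone if its graph is. By Minty's theorem [12], a monotone set is maximal if and only if $y+z$ takes every value on it. A continuous monotone map on $R^q$ has a maximal graph, and the inverse image of each point is convex.

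In this section and the next, $T:R^q\to R^q$ satisfies

$$|T(g)-T(g')|^2\le[T(g)-T(g'),g-g']. \tag{2.1}$$

Thus $T$ is monotone and Lipschitz, and it has a derivative $J(g)$ almost everywhere. Any such derivative $J$ satisfies $|Ja|^2\le[Ja,a]$, which is equivalent to $\|2J-I\|\le1$. Hence

$$|Ja|^2\le[Ja,a],\qquad |J^\top a|^2\le[Ja,a]. \tag{2.2}$$

It follows that $J$ and $J^\top$ have the same kernel and the same range, and that $J^+J=JJ^+$ is the orthogonal projection on this range. Consequently

$$J^\top=J^\top J^+J,\qquad |[Ja,b]|\le\|J^+\|\,[Ja,a]^{1/2}[Jb,b]^{1/2}. \tag{2.3}$$

LEMMA 1. *Let $R$ be a Lipschitz monotone map with $R(0)=0$ and $[R(e_i)-R(-e_i),e_i]\le1$ for all $i$. There is a skew-symmetric matrix $\Sigma$ such that*

$$\sup_{y\in\mathbb B_1/2}|R(y)-\Sigma y|\le D,\qquad\int_{\mathbb B_1/2}\|\nabla R-\Sigma\|\,dy\le D,$$

*where $D$ depends only on $q$.*

PROOF. The numbers $[R(\pm e_i),\pm e_i]$ lie in $[0,1]$. For $i\ne k$ and signs $\sigma,\tau$, put

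$$m_{\sigma\tau}=[R(\sigma e_i),\tau e_k]+[R(\tau e_k),\sigma e_i].$$

Monotonicity gives $m_{\sigma\tau}\le2$. The four numbers have sum zero, so $|m_{\sigma\tau}|\le6$. Therefore $[R(e_i),e_k]+[R(e_k),e_i]$ and $[R(e_i)+R(-e_i),e_k]$ are bounded.

Define $\Sigma$ by $[\Sigma e_i,e_k]=[R(e_i),e_k]$ for $i<k$. Then $R_0=R-\Sigma$ is monotone and is bounded by $D$ at the points $\pm e_i$. For $y\in\mathbb B_1/2$,

$$[R_0(y),\pm e_i-y]\le[R_0(\pm e_i),\pm e_i-y]\le D.$$

Choosing the coordinate of $R_0(y)$ of largest modulus proves the first assertion.

The map $I+R_0$ is injective, and all singular values of its derivative are at least 1. Hence $\|I+\nabla R_0\|\le|\det(I+\nabla R_0)|$. The integral of the right side over $\mathbb B_1/2$ is the volume of the image of this set, which is at most $D$. ∎

For $\beta\in R^q$ and $0<t\le1$, let $N(\beta,t)$ be the convex hull of

$$\{y:\ |y|\le1,\ [T(\beta+y)-T(\beta-y),y]\le t^2\}. \tag{2.4}$$

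This is a symmetric convex body which contains $(t/2)\mathbb B$ and increases with $t$. By monotonicity, replacing $y$ by $sy$ with $0\le s\le1$ multiplies the inner product in (2.4) by at most $s$. For $0<r\le 1$ put $N_r(\beta,t)=N(\beta,t)\cap r\mathbb B$.

Let $S^0$ be a matrix with columns in the set (2.4) and with $|\det S^0|$ as large as possible. By Cramer's rule,

$$S^0\mathbb B_1\subset N(\beta,t)\subset qS^0\mathbb B_1. \tag{2.5}$$

Lemma 1 applies to the map

$$R(y)=t^{-2}(S^0)^\top\{T(\beta+S^0y)-T(\beta)\}. \tag{2.6}$$

LEMMA 2. *There are constants $0<c_0\le(4q)^{-1}$ and $L_0\ge1$, depending only on $q$, such that $\beta'-\beta\in c_0N(\beta,t)$ implies*

$$L_0^{-1}N(\beta,t)\subset N(\beta',t)\subset L_0N(\beta,t).$$

*The same inclusions then hold for $N_r$.*

PROOF. A skew-symmetric matrix contributes nothing to $[R(y)-R(y'),y-y']$. Lemma 1 therefore gives $[T(g)-T(g'),g-g']\le Dt^2$ for $g,g'\in\beta+(2q)^{-1}N(\beta,t)$. By the scaling property of (2.4), there is $L_0$ such that

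$$\beta'-\beta\in(4q)^{-1}N(\beta,t)\quad\text{implies}\quad N(\beta,t)\subset L_0N(\beta',t).$$

Take $c_0=(4qL_0)^{-1}$. The hypothesis then gives $\beta-\beta'\in(4q)^{-1}N(\beta',t)$, so the two points may be interchanged. ∎

LEMMA 3. *Let $G$ be compact. For almost every $\gamma\in G$ and every positive integer $k$, there are arbitrarily small $r$ with this property: whenever $\gamma-\beta\in kN_r(\beta,t)$, at most a fraction $1/k$ of the volume of $\beta+c_0N_r(\beta,t)$ lies outside $G$.*

PROOF. Fix $k$ and $r$. Call $(\beta,t)$ bad if $\beta+kN_r(\beta,t)$ meets $G$ and the fraction in question exceeds $1/k$. Let $\mathcal O_r$ be the union, over bad pairs, of the interiors of the sets $\beta+2kN_r(\beta,t)$.

Cover a compact subset of $\mathcal O_r$ by finitely many of these sets. Go through the corresponding pairs in order of decreasing $t$, keeping a pair if its small set $\beta+c_0N_r(\beta,t)$ is disjoint from those already kept. If $(\beta,t)$ is discarded, its small set meets that of a kept pair $(\beta',t')$ with $t'\ge t$. Two applications of Lemma 2 at a common point, with parameter $t'$, give

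$$N_r(\beta,t)\subset N_r(\beta,t')\subset L_0^2N_r(\beta',t').$$

So the sets $\beta'+4kL_0^2N_r(\beta',t')$ belonging to kept pairs cover the compact set. The kept small sets are disjoint, and each has more than a fraction $1/k$ outside $G$. Therefore

$$\operatorname{vol}\mathcal O_r\le D_k\operatorname{vol}\{g:\ 0<\operatorname{dist}(g,G)\le(k+1)r\}.$$

The right side tends to 0 with $r$. By Fatou's lemma, almost every $\gamma$ lies outside $\mathcal O_{1/m}$ for infinitely many $m$. ∎

**3. Linearization of a Monotone Map.** At a point $\gamma$ where $T$ is differentiable, write $\theta=T(\gamma)$ and $J=J(\gamma)$. Let $U$ be the range of $J$, let $P$ be the orthogonal projection on $U$, and put $P^\perp=I-P$.

Differentiability says that $x=T(g)$ satisfies $x-\theta\approx J(g-\gamma)$ for $g$ near $\gamma$. In our application $x$ will be near $\theta$, but $g$ need not be near $\gamma$. We therefore need a statement valid for all $g$.

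THEOREM 1. *Let $T$ satisfy (2.1). Almost every $\gamma$ is a point of differentiability with the following property. For each $e\in R^q$, each $\epsilon>0$ and all sufficiently small $t>0$, there is a smooth function $\phi$ on $R^q$ with*

$$|\nabla\phi-J^\top e|\le\epsilon,\qquad\|\nabla^2\phi\|\le\epsilon/t \tag{3.1}$$

*everywhere, such that for every $g\in R^q$ and $x=T(g)$,*

$$|P^\perp(x-\theta)|+[\nabla\phi(x),g-\gamma]\le[e,x-\theta]+\epsilon\Big(t+t|g-\gamma|^2+\frac{[x-\theta,g-\gamma]}t\Big). \tag{3.2}$$

PROOF. Let $\mathcal F(\beta)$ be the set of systems $(\lambda_i,d_i)_{i=1}^{q+2}$ with

$$\lambda_i\ge0,\qquad\sum\lambda_i=1,\qquad\sum\lambda_id_i=0,\qquad T(\beta+d_i)=T(\beta).$$

These sets are nonempty and the correspondence $\mathcal F$ has a closed graph. Hence the distance from any fixed system to $\mathcal F(\beta)$ is lower semicontinuous in $\beta$.

By Lusin's theorem, almost all of $R^q$ is covered by countably many compact sets $G$ such that $T$ is differentiable at each point of $G$, and such that $J(\beta)$, $J(\beta)^+$ and all these distances are continuous on $G$. (It suffices to arrange continuity for a countable dense set of systems.) Fix such a $G$, and a point $\gamma\in G$ with the property in Lemma 3.

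Fix $e$ and $\epsilon$. It is enough to construct $\phi$ along a subsequence of an arbitrary sequence $t_j\to0$. We pass to subsequences without changing notation, and assertions involving $j$ are meant for large $j$.

*Step 1. Normalization.* Let $S_j^0$ and $R_j$ be given by (2.5) and (2.6) at $(\gamma,t_j)$, and let $\Sigma_j$ be given by Lemma 1. We first show that $\Sigma_j$ is bounded.

Apply Lemma 3 with $\beta=\gamma$, $k=2$ and a fixed $r$. Since $N_r\supset rN$, the set of $y\in\mathbb B_1/2$ with $\gamma+S_j^0y\in G$ has volume bounded away from zero. At some such $y$ we therefore have $\|\nabla R_j-\Sigma_j\|\le D$. The symmetric part of $\nabla R_j$ is bounded at that point. By (2.3) and the boundedness of $J(\beta)^+$ on $G$, so is the whole matrix. Thus $\Sigma_j$ is bounded, and the $R_j$ are uniformly bounded near 0.

Write $S_j^0=O_j\Delta_j^0\tilde O_j$, with $O_j,\tilde O_j$ orthogonal and $\Delta_j^0$ diagonal. The diagonal entries lie between $ct_j$ and $D$. After an orthogonal change of coordinates we may suppose that $O_j\to I$. We may also suppose that each diagonal entry is of order $t_j$, or is of order 1, or tends to 0 while its ratio to $t_j$ tends to infinity.

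Replace the entries of the first kind by $t_j$ and those of the second kind by 1. Call the resulting matrix $\Delta_j$, and put $S_j=O_j\Delta_j$. Let $P_0$ and $\Pi$ be the projections on the coordinates of the first and second kinds. Then

$$S_j\to\Pi,\qquad t_jS_j^{-1}\to P_0,\qquad|\Pi y|\le|S_jy|,$$

$$L^{-1}S_j\mathbb B\subset N(\gamma,t_j)\subset LS_j\mathbb B. \tag{3.3}$$

Let $V$ be the range of $\Pi$ and $K$ its kernel. Define

$$T_j(y)=t_j^{-2}S_j^\top\{T(\gamma+S_jy)-\theta\},$$

$$u_j(y)=t_j^{-1}\{T(\gamma+S_jy)-\theta\}=(t_jS_j^{-1})^\top T_j(y).$$

The $T_j$ are monotone. They are uniformly bounded near 0, because $S_j^{-1}S_j^0$ and its inverse are bounded. By (2.1),

$$|u_j(y)-u_j(y')|^2\le[T_j(y)-T_j(y'),y-y'],\qquad|P_0T_j(y)|^2\le[T_j(y),y]. \tag{3.4}$$

*Step 2. The limit graph.* Let $\Gamma_j$ be the graph of $T_j$, with points $\zeta=(y,z)$. The maps $(I+T_j)^{-1}$ are nonexpansive and fix 0, so we may suppose that they converge locally uniformly. By Minty's theorem, $\Gamma_j$ then converges to a maximal monotone set $\Gamma$: every point of $\Gamma$ is a limit of points of $\Gamma_j$, and every cluster point of such points is in $\Gamma$.

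Let $\mathcal W$ be the interior of the convex hull of the domain of $\Gamma$. It contains 0. The $T_j$ are uniformly bounded on compact subsets of $\mathcal W$. Indeed, a point of $\mathcal W$ is interior to the convex hull of finitely many points of the domain. For approximating points $(y_j^i,z_j^i)\in\Gamma_j$ and nearby $y$ we have $[T_j(y),y_j^i-y]\le[z_j^i,y_j^i-y]\le D$, and this bounds $T_j(y)$.

Comparing $(y,z)\in\Gamma_j$ with the point of $\Gamma_j$ over $cz/|z|$ gives $|z|\le D(1+|y|+[z,y])$. For $p$ in the range $U_0$ of $P_0$ we have $[T_j(p),p]\le|p|^2$, so $T_j(p)$ is bounded. Thus $U_0$ lies in the domain of $\Gamma$, and $\mathcal W+U_0=\mathcal W$.

We next identify $U_0$. For any $a$, the points $t_jS_j^{-1}a$ tend to $P_0a\in\mathcal W$, and $u_j(t_jS_j^{-1}a)\to Ja$. The relation between $u_j$ and $T_j$ shows that $Ja\in U_0$. Conversely, if $p\in U_0$ and $Jp=0$, then $sS_jp\in N(\gamma,t_j)$ eventually for each fixed $s$, and (3.3) forces $p=0$. Hence $U_0=U$ and $P_0=P$.

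For $y$ in a compact subset of $\mathcal W$ we have, with $L$ depending on that subset,

$$L^{-1}S_j\mathbb B\subset N(\gamma+S_jy,t_j)\subset LS_j\mathbb B. \tag{3.5}$$

The first inclusion follows from local boundedness of $T_j$, and it holds uniformly along the segments from 0 to $y$. To get the second, divide such a segment into a bounded number of steps of length at most $c_0/L$, and use (3.3) and Lemma 2.

*Step 3. A bound on the size of $\zeta$.* We claim that, for some constant $D_0$ and vector $z_0$, the function

$$\mathcal E(\zeta)=D_0(1+[z,y]+|\Pi y|^2)-[z_0,y]$$

satisfies

$$\mathcal E(\zeta)\ge1+|\zeta|+[z,y]+|\Pi y|^2 \tag{3.6}$$

on $\Gamma_j$, and hence on $\Gamma$.

Write $\langle\zeta,\zeta'\rangle=[z,y']+[z',y]$. Choose finitely many $\zeta^i\in\Gamma$ with the same linear span as $\Gamma$, and with 0 interior to the convex hull of the $y^i$. Choose positive weights $\lambda_i$ of sum 1 with $\sum\lambda_iy^i=0$. Uniformly on $\Gamma_j$,

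$$[z-z^i,y-y^i]\ge-o(1)(1+|\zeta|),\qquad[z,y]\ge0. \tag{3.7}$$

The function

$$\Phi(\zeta)=\sum\lambda_i[z-z^i,y-y^i]+[z,y]+|\Pi y|$$

equals $2[z,y]+|\Pi y|$ plus an affine function of $y$. So it suffices to prove that $\Phi\ge c|\zeta|-D$ on $\Gamma_j$.

If this fails, there are $\zeta_j\in\Gamma_j$ with $|\zeta_j|\to\infty$ and $\Phi(\zeta_j)\le o(|\zeta_j|)$. By (3.7), each term of $\Phi(\zeta_j)$ is $o(|\zeta_j|)$. A limit $\zeta^*=(y^*,z^*)$ of $\zeta_j/|\zeta_j|$ therefore satisfies

$$\Pi y^*=0,\qquad[z^*,y^*]=0,\qquad\langle\zeta^*,\zeta\rangle=0\quad(\zeta\in\Gamma).$$

Here $y^*\ne0$, because the domain of $\Gamma$ contains a neighborhood of 0. By maximality $s\zeta^*\in\Gamma$ for all real $s$, so the line through $y^*$ lies in $\mathcal W$. Every $(sy^*,z)\in\Gamma$ has $[z,y^*]=0$, and so $[T_j(sy^*),y^*]\to0$. Since $S_jy^*\to0$, we get $sS_jy^*\in N(\gamma,t_j)$ eventually for each $s$. This contradicts (3.3).

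If $U=\{0\}$, put $\Lambda=0$ and $\chi=0$ and go to Step 8, since (3.12) below is then trivial.

*Step 4. The limit on $\mathcal W_0=\mathcal W\cap K$.* We first find $w_j\in V$, tending to 0, such that the points

$$\beta_j(y)=\gamma+S_j(y+w_j),\qquad y\in\mathcal W_0,$$

have two properties. The map $T$ is to be differentiable at $\beta_j(y)$ for almost every $y$. Also, on each compact subset of $\mathcal W_0$, the measure of $\{y:\beta_j(y)\notin G\}$ is to tend to 0. Measure here means Lebesgue measure on $K$.

Fix a compact set $\mathcal K\subset\mathcal W_0$, the constant $L$ of (3.5), a large $k$, and a small $r\le1/L$ from Lemma 3. Write vectors as $a+w$ with $a\in K$ and $w\in V$. For $y\in\mathcal K$,

$$\{|a|\le1/(2L),\ |w|\le r/2\}\subset S_j^{-1}N_r(\gamma+S_jy,t_j)\subset\{|a|\le L,\ |w|\le r\}.$$

Thus Lemma 3 applies with $\beta=\gamma+S_jy$. Cover $\mathcal K$ by finitely many balls of radius $c_0/(2L)$ with centers in $\mathcal K$. We find that the set of $y+w$ with $y\in\mathcal K$, $|w|\le c_0r/2$ and $\gamma+S_j(y+w)\notin G$ has volume at most $Dr^{\dim V}/k$, where $D$ is independent of $k$ and $r$. By Fubini's theorem, some slice with $|w|\le r$ has exceptional measure at most $D/k$ and consists almost entirely of points of differentiability. A diagonal choice gives $w_j$.

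By (3.4) and the Arzelà-Ascoli theorem, we may suppose that $u_j\to u$ locally uniformly on $\mathcal W$. Then $u(y)=Pz$ whenever $(y,z)\in\Gamma$ and $y\in\mathcal W$. We may also suppose that $h_j(y)=(I-\Pi)T_j(y+w_j)$ converges to a function $h$, weak-star on compact subsets of $\mathcal W_0$.

For $a\in K$ and $p\in U$, and with $\beta=\beta_j(y)$,

$$\partial_au_j(y+w_j)=t_j^{-1}J(\beta)S_ja,\qquad\partial_p[h_j,a]=[O_jp,\ t_j^{-1}J(\beta)^\top S_ja].$$

By (2.2), the squares of both quantities are at most $D\,\partial_a[h_j,a]$. This last function is nonnegative, and integration by parts shows that it is bounded in $L^1$ on compact sets. So both quantities are bounded in $L^2$ there, and their contributions from $\{\beta_j(y)\notin G\}$ tend to 0 in $L^1$.

On the remaining set, $J(\beta)\to J$ and $J(\beta)^+\to J^+$ locally uniformly in $y$. Put $f=J^+u$. The first identity in (2.3) now gives, in the sense of distributions on $\mathcal W_0$,

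$$\partial_pf=p,\qquad\partial_p[h,a]=\partial_a[Jp,f].$$

The distribution $m=\partial_a[h,a]$ is nonnegative. Its derivative in the direction $p$ is $m'=\partial_a^2[Jp,f]$, and $\partial_pm'=0$. The translate of $m$ by $sp$ is therefore $m+sm'$. This is nonnegative for all real $s$, so $m'=0$.

Since $a$ and $p$ are arbitrary and $JU=U$, the function $f$ is affine. Also $f(0)=0$. Write $f(y)=\Lambda y$, and extend $\Lambda$ linearly by putting it equal to zero on $V$. Then $\Lambda$ takes values in $U$, $\Lambda P=P$, and

$$Pz=J\Lambda y\quad\text{if }(y,z)\in\Gamma,\ y\in\mathcal W_0;\qquad\partial_p[h,a]=[Jp,\Lambda a]. \tag{3.8}$$

*Step 5. Averaging over $V$.* Define the linear function $\psi(\zeta)=[e,J\Lambda y-Pz]$. Suppose that at most $q+2$ points $\zeta^i\in\Gamma$ have the same value $\xi$ of $(I-\Pi)z^i$, and that $\sum\lambda_i\Pi y^i=0$ for positive weights of sum 1. We claim that

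$$\sum\lambda_i\psi(\zeta^i)=0. \tag{3.9}$$

By repeating points we may suppose that there are exactly $q+2$. Approximating $\zeta^i$ from $\Gamma_j$ shows that $T(\gamma+\Pi y^i)=\theta$. Hence $(\lambda_i,\Pi y^i)\in\mathcal F(\gamma)$.

Let $y'\in\mathcal W_0$. By Step 4 there are $y_j\to y'$ with $\gamma_j=\gamma+S_jy_j\in G$, and $\gamma_j\to\gamma$. By the choice of $G$, there are systems $(\lambda_{ij},d_{ij})\in\mathcal F(\gamma_j)$ tending to $(\lambda_i,\Pi y^i)$.

The map $T$ is constant on the convex hull of the points $\gamma_j+d_{ij}$. The weights stay away from zero, so this hull contains $\gamma_j\pm\delta d_{ij}$ for some fixed small $\delta>0$. Thus $\delta d_{ij}\in N(\gamma_j,t_j)$, and $S_j^{-1}d_{ij}$ is bounded by (3.5). Passing to the limit, we obtain $z'$ and $d^i$ with

$$(y',z')\in\Gamma,\quad(y'+d^i,z')\in\Gamma,\quad\Pi d^i=\Pi y^i,\quad\sum\lambda_id^i=0.$$

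Since $y^i-y'-d^i\in K$, monotonicity gives $[\xi-z',y^i-y'-d^i]\ge0$. Put $\bar y=\sum\lambda_iy^i$ and average:

$$[\xi-z',\bar y-y']\ge0.$$

Take $y'=s\bar y+p$ with $0<s<1$ and $p\in U$; this point is in $\mathcal W_0$. Fix $(p,z^p)\in\Gamma$. Then $[z'-z^p,\bar y]\ge0$, and so

$$[\xi-z',p]\le(1-s)[\xi-z^p,\bar y].$$

Use (3.8) for $Pz'$ and let $s\to1$. The result is $[P\xi-J\Lambda\bar y-Jp,p]\le0$ for every $p\in U$. Letting $p$ tend to 0 in each direction gives $P\xi=J\Lambda\bar y$, which proves (3.9).

*Step 6. Distant points.* For every $\eta>0$ there is $R$ such that

$$|\psi(\zeta)|\le\eta\,\mathcal E(\zeta)\qquad(\zeta\in\Gamma_j,\ |\zeta|\ge R,\ j\ge R). \tag{3.10}$$

Otherwise there are violating points $\zeta_j$ with $|\zeta_j|\to\infty$. For these $\mathcal E(\zeta_j)=O(|\zeta_j|)$. By (3.4) and (3.6), a limit $\zeta^*$ of $\zeta_j/|\zeta_j|$ satisfies $|\psi(\zeta^*)|\ge\eta$, $\Pi y^*=0$ and $Pz^*=0$.

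Since $[z_j,y_j]=O(|\zeta_j|)$, monotonicity gives $\langle\zeta^*,\zeta\rangle\le D$ for all $\zeta\in\Gamma$, with one constant $D$. Hence

$$[z^*,y]+[h(y),y^*]\le D$$

almost everywhere on $\mathcal W_0$. By (3.8), the derivative of the left side in a direction $p\in U$ is the constant $[Jp,\Lambda y^*]$. Because $\mathcal W_0+U=\mathcal W_0$, this constant must vanish. So $\Lambda y^*=0$ and $\psi(\zeta^*)=0$, a contradiction.

*Step 7. Separation.* Fix $\eta>0$. For $\xi\in K$, let $\Gamma^\xi$ be the part of $\Gamma$ where $(I-\Pi)z=\xi$. We claim that some $\chi_\xi\in V$ satisfies

$$\psi(\zeta)+[\chi_\xi,y]<\eta\,\mathcal E(\zeta)\qquad(\zeta\in\Gamma^\xi). \tag{3.11}$$

We may suppose that $\Gamma^\xi$ is not empty. By (3.10), the function $F=\psi-\eta\mathcal E$ satisfies $F\le D-\eta\mathcal E/2$ on $\Gamma$. Consider the convex hull in $V\times R^1$ of

$$\{(\Pi y,s):\ \zeta\in\Gamma^\xi,\ s\le F(\zeta)\}.$$

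Suppose that $(0,0)$ is in its closure. Then there are convex combinations of $q+2$ points for which the mean of $\Pi y$ tends to 0 and the mean of $F$ is at least $-o(1)$. The means of $\mathcal E$ are bounded. We may suppose that the weights converge and, by (3.6), that the points with positive limiting weight converge. A point whose weight $\lambda$ tends to 0 contributes $O(\lambda^{1/2})$ to the mean of $\Pi y$, and at most $D\lambda$ to the mean of $F$. In the limit, $\Pi y$ has mean 0 and $F$ has nonnegative mean. This contradicts (3.9), since $\mathcal E\ge1$.

Hence there is a linear function $[\chi,w]+\sigma s$ whose supremum on the convex hull is negative. Necessarily $\sigma\ge0$. Since $s$ is bounded above, we may increase $\sigma$ slightly to make it positive. Then $\chi_\xi=\chi/\sigma$ satisfies (3.11).

The inequality in (3.11) also holds on $\Gamma_j$, for large $j$, when $(I-\Pi)z$ lies in some neighborhood of $\xi$. For distant points this follows from (3.10), used with $\eta/2$, and from $|[\chi_\xi,y]|\le|\chi_\xi|\mathcal E^{1/2}$. A bounded sequence of violations with $j\to\infty$ and $(I-\Pi)z\to\xi$ would have a cluster point contradicting (3.11).

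For large $|\xi|$ we can use $\chi_\xi=0$, by (3.10). A finite partition of unity now gives a smooth, compactly supported $\chi:K\to V$ with

$$[e,J\Lambda y-Pz]+[\chi(z-\Pi z),y]\le\eta\,\mathcal E(\zeta)\qquad(\zeta\in\Gamma_j). \tag{3.12}$$

*Step 8. Construction of $\phi$.* Choose $\eta$ so that $3\eta(D_0+|z_0|)<\epsilon$. Let $\vartheta$ be a smooth, compactly supported function on $V$ which equals 1 on the unit ball, and put

$$\omega(z)=[\chi(z-\Pi z),\Pi z]\,\vartheta(\Pi z/R).$$

Then $\Pi\nabla\omega$ is bounded independently of $R$, and it equals $\chi$ when $|\Pi z|\le R$. Hence

$$|[\Pi\nabla\omega-\chi,y]|\le D|\Pi y|(|z|/R)^{1/2}\le DR^{-1/2}\mathcal E,\qquad\|\Pi\nabla^2\omega\,\Pi\|\le D/R.$$

Fix $R$ so large that $DR^{-1/2}<\eta$ and $D/R<\epsilon$.

We have $S_j^\top S_j\to\Pi$, and $u_j(y)=Pz+o(1)|z|$ uniformly on $\Gamma_j$. So (3.6) and (3.12) give

$$|P^\perp u_j|+[\Lambda^\top J^\top e,y]+[S_j\nabla\omega(z),S_jy]\le[e,u_j]+3\eta\,\mathcal E. \tag{3.13}$$

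Define

$$\phi(x)=\big[(t_jS_j^{-1})^\top(\Lambda^\top J^\top e+3\eta z_0),\,x-\theta\big]+t_j^3\,\omega\big(t_j^{-2}S_j^\top(x-\theta)\big).$$

Its gradient tends uniformly to $J^\top e+3\eta Pz_0$, and its Hessian is $t_j^{-1}S_j\nabla^2\omega\,S_j^\top$. This proves (3.1). Finally, put $g=\gamma+S_jy$ and multiply (3.13) by $t_j$. Since $[z,y]=t_j^{-2}[x-\theta,g-\gamma]$ and $|\Pi y|\le|g-\gamma|$, we obtain (3.2). ∎

**4. The Robbins-Monro Procedure.** Let $C\subset R^q$ be nonempty, closed and convex. At each $x\in C$ we can observe a random vector $Y(x)=M(x)+Z(x)$, with $EZ(x)=0$, whose distribution depends measurably on $x$. Starting from a fixed $X_1\in C$, the procedure is

$$X_{n+1}=\operatorname{proj}_C\{X_n-a_n(Y(X_n)-\alpha)\}. \tag{4.1}$$

Given the past, an observation at $x$ has the distribution of $Y(x)$. We write $Z_n=Z(X_n)$.

ASSUMPTION (A1). For some real $\rho$ and all $x,x'\in C$,

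$$[M(x)-M(x'),x-x']\ge-\rho|x-x'|^2.$$

ASSUMPTION (A2). $E|Y(x)|^2\le D(1+|x|^2)$ for all $x\in C$.

The case $\rho=0$ is monotonicity, and $\rho<0$ is strong monotonicity. Since $M$ may jump, we call $\theta\in C$ a *root at level $\alpha$* if

$$[M(x)-\alpha,x-\theta]\ge-\rho|x-\theta|^2\qquad(x\in C). \tag{4.2}$$

For $\rho=0$ this is the familiar sign condition. If $M$ is continuous and $C=R^q$, it means that $M(\theta)=\alpha$.

The pairs $(\theta,\alpha+\rho\theta)$ arising from (4.2) form a monotone set, as one sees by taking for $x$ the midpoint of two roots. Every $x\in C$ is a root at level $M(x)+w$ for each outward normal $w$ to $C$ at $x$, including $w=0$. A pair which is monotonically related to all of these has its first coordinate in $C$ (otherwise take large normals at the nearest point of $C$), and it satisfies (4.2). So the set is maximal.

Put $\kappa=\rho+1$. By Minty's theorem there is a map $T$ satisfying (2.1) such that

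$$\theta\text{ is a root at level }\alpha\iff\theta=T(\alpha+\kappa\theta). \tag{4.3}$$

Let $\mathcal N$ be the image under $\gamma\mapsto\gamma-\kappa T(\gamma)$ of the set where the conclusion of Theorem 1 fails or $I-\kappa J(\gamma)$ is singular. By the area formula for Lipschitz maps, $\mathcal N$ has measure zero. It does not depend on the errors or on the gains.

Let $\alpha\notin\mathcal N$, let $\theta$ be a root at level $\alpha$, and put $\gamma=\alpha+\kappa\theta$. With $J$, $U$ and $P$ as in Section 3, define

$$B=(J|_U)^{-1}-\kappa I\quad\text{on }U,\qquad H=B^{-1}P=J(I-\kappa J)^{-1}. \tag{4.4}$$

If $\theta$ is interior to $C$ and $M$ is differentiable there, then $U=R^q$ and $B$ is the derivative of $M$.

ASSUMPTION (A3). The covariance matrix of $PZ(x)$ tends to a matrix $\pi$ as $x\to\theta$ in $C$, with the value $x=\theta$ allowed. The variables $|PZ(x)|^2$ are uniformly integrable for $x$ near $\theta$.

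The error conditions (A4\*) and (A5\*) of Sacks [17] imply (A3), and identically distributed errors satisfy it. We make no assumption corresponding to his differentiability condition (A3\*) or to the active manifold of [4]. Conditioning on convergence, as in the next theorem, follows Pelletier [13].

THEOREM 2. *Suppose that (A1) and (A2) hold, that $\alpha\notin\mathcal N$, and that $\theta$ is a root at level $\alpha$ at which (A3) holds. Let $a_n=An^{-\nu}$ with $A>0$ and $0<\nu\le1$. Put $\lambda=1/(2A)$ if $\nu=1$, and $\lambda=0$ otherwise. Suppose that every eigenvalue of $B$ has real part greater than $\lambda$, and that the event $\{X_n\to\theta\}$ has positive probability. Then, conditionally on this event, $a_n^{-1/2}(X_n-\theta)$ is asymptotically normal with mean 0. The limit is concentrated on $U$, where its covariance is*

$$\int_0^\infty e^{-s(B-\lambda I)}\,\pi\,e^{-s(B-\lambda I)^\top}ds. \tag{4.5}$$

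We first study a stretch of the procedure over which the gains have bounded sum. We write $O_1(b)$ for a random quantity whose expected modulus is at most $Db$, and we use $o_1(b)$ in the corresponding sense.

LEMMA 4. *Assume (A1) and (A2), and let $\theta$ be a root at a level $\alpha\notin\mathcal N$. Run (4.1) from $X_1=x$ with any nonrandom positive gains satisfying $a_i/2\le a_{i+1}\le a_i$. Put $t=\max(|x-\theta|,a_1^{1/2})$ and $s_k=\sum_{i<k}a_i$. As $t\to0$, uniformly in $x$, in the gains, and in $k$ with $s_k\le3$,*

$$E|X_k-\theta|^2=O(t^2), \tag{4.6}$$

$$\sum_{i<k}a_i|P^\perp(X_i-\theta)|=o_1(t), \tag{4.7}$$

$$P(X_k-X_1)+\sum_{i<k}a_i\{BP(X_i-\theta)+PZ_i\}=o_1(t), \tag{4.8}$$

$$P^\perp(X_k-\theta)=o_1(t)\quad\text{if also }s_k\ge1. \tag{4.9}$$

PROOF. Projection on $C$ does not increase the distance to $\theta$. By (4.2) and (A2),

$$E|X_{i+1}-\theta|^2\le(1+Da_i)E|X_i-\theta|^2+Da_i^2.$$

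Since $\sum_{i<k}a_i^2\le3t^2$, this gives (4.6).

Let $W_1=X_1$ and $W_{i+1}=X_i-a_i(Y(X_i)-\alpha)$, and put

$$g_i=M(X_i)+\kappa X_i+(W_i-X_i)/a_i.$$

The vector $W_i-X_i$ is an outward normal at $X_i$, so $X_i=T(g_i)$. Also $|W_{i+1}-X_{i+1}|\le|W_{i+1}-X_i|$. Hence $E|W_i-X_i|^2$ and $E|W_{i+1}-X_i|^2$ are $O(a_i^2)$, and $E|g_i-\gamma|^2\le D$.

If $\|\nabla^2f\|\le b$, Taylor expansion about each $X_i$ gives

$$f(W_k)-f(W_1)=-\sum_{i<k}a_i[\nabla f(X_i),\,g_i-\gamma-\kappa(X_i-\theta)+Z_i]+O_1(bt^2). \tag{4.10}$$

With $f(x)=|x-\theta|^2/2$ this yields

$$\sum_{i<k}a_iE[X_i-\theta,g_i-\gamma]\le Dt^2, \tag{4.11}$$

where each inner product is nonnegative.

Now take for $f$ the function $\phi$ of Theorem 1. By (3.1), (4.6) and the orthogonality of martingale differences, (4.10) becomes, for small $t$,

$$-\sum_{i<k}a_i[\nabla\phi(X_i),g_i-\gamma]=\Big[J^\top e,\ X_k-X_1+\sum_{i<k}a_i\{Z_i-\kappa(X_i-\theta)\}\Big]+O_1(\epsilon t).$$

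Apply (3.2) at $g_i$, multiply by $a_i$ and sum. Using (4.11), we obtain

$$\sum_{i<k}a_i|P^\perp(X_i-\theta)|\le[e,\Xi]+O_1(\epsilon t),$$

where

$$\Xi=J(X_k-X_1)+\sum_{i<k}a_i\{(I-\kappa J)(X_i-\theta)+JZ_i\}.$$

Take $e=\pm e_1,\dots,\pm e_q$. Since $\epsilon$ is arbitrary, we get (4.7) and $\Xi=o_1(t)$. Multiplication by $J^+$ gives (4.8).

To prove (4.9), fix $0<\delta<1$ and consider $l<k$ with $s_k-s_l\le\delta$. Put

$$\gamma'=\gamma+J^+(X_l-\theta),\qquad\theta'=T(\gamma'),\qquad\alpha'=\gamma'-\kappa\theta'.$$

Then $\theta'$ is a root at level $\alpha'$, and $|\theta'-\theta|+|\alpha'-\alpha|\le D|X_l-\theta|$. Differentiability of $T$ and (4.6) give $\theta'-\theta=P(X_l-\theta)+o_1(t)$. Repeating the proof of (4.6) from time $l$, with $\theta'$ in place of $\theta$, we get

$$E(|X_k-\theta'|^2\mid X_l)\le D\{|X_l-\theta'|^2+\delta|X_l-\theta|^2+\delta t^2\}.$$

Therefore

$$E|P^\perp(X_k-\theta)|\le D\,E|P^\perp(X_l-\theta)|+D\delta^{1/2}t+o(t).$$

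Average over $l$ with weights $a_l$, whose sum is at least $\delta/2$ for small $t$, and use (4.7). Since $\delta$ is arbitrary, (4.9) follows. ∎

PROOF OF THEOREM 2. By Egorov's theorem, we can choose constants $\tau_n\downarrow0$ so that the events

$$\Omega_n=\{|X_i-\theta|\le\tau_i\text{ for all }i\le n\}$$

decrease to an event $\Omega_\infty$ whose probability is as close as we wish to that of $\{X_n\to\theta\}$. It suffices to prove the result conditionally on $\Omega_\infty$.

Let $\tilde Z_n=PZ_n$ on $\Omega_n$. Elsewhere let $\tilde Z_n$ be a new, independent normal vector with mean 0 and covariance $\pi$. Define

$$L_1=0,\qquad L_{n+1}=L_n-a_n(BL_n+\tilde Z_n).$$

Then $\ell_n=a_n^{-1/2}L_n$ satisfies

$$\ell_{n+1}=\{I-a_n(B-\lambda I+o(1))\}\ell_n-(1+o(1))a_n^{1/2}\tilde Z_n,$$

where the $o(1)$ terms are nonrandom. So $\ell_n=-\sum_{i<n}a_i^{1/2}F_{in}\tilde Z_i$ with nonrandom matrices $F_{in}$. With $s=s_n-s_i$, we have $\|F_{in}\|\le De^{-cs}$, and $F_{in}-e^{-s(B-\lambda I)}\to0$ uniformly for bounded $s$.

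It follows that $E|\ell_n|^2$ is bounded. By (A3), the sum of the conditional covariances tends to (4.5), and the conditional Lindeberg condition holds. Under these two conditions a martingale array with a common filtration is asymptotically normal, also conditionally on any fixed event of positive probability ([8], Corollary 3.1). It remains to show that $d_n=X_n-\theta-L_n$ is negligible.

Suppose that $1\le s_k-s_n\le3$, and apply Lemma 4 from time $n$. By (4.8), Gronwall's inequality and (4.9), we have on $\Omega_k$

$$d_k=\prod_{i=n}^{k-1}(I-a_iB)\,Pd_n+r_{nk}, \tag{4.12}$$

where

$$E(|r_{nk}|;\Omega_k)\le o(1)\{E(|d_n|;\Omega_n)+a_n^{1/2}\}.$$

Start from a large $n_1$, and let $n_{j+1}$ be the first $k$ with $s_k-s_{n_j}\ge1$. The corresponding products in (4.12) tend to $e^{-B}$, and $(a_{n_j}/a_{n_{j+1}})^{1/2}\to e^\lambda$. Choose a norm $\|\cdot\|_*$ on $R^q$ in which $e^\lambda e^{-B}P$ has operator norm $b<1$. The numbers

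$$m_j=a_{n_j}^{-1/2}E(\|d_{n_j}\|_*;\Omega_{n_j})$$

satisfy $m_{j+1}\le(b+o(1))m_j+o(1)$, so $m_j\to0$. For $n_{j+1}\le k<n_{j+2}$, use (4.12) with $n=n_j$. This gives $E(|d_k|;\Omega_\infty)=o(a_k^{1/2})$ and completes the proof. ∎

THEOREM 2′. *Suppose that (A1) holds with $\rho=-\mu<0$ and that (A2) holds. Then every level has exactly one root. Let $\alpha\notin\mathcal N$, and assume (A3) at its root $\theta$. Let $a_n=An^{-\nu}$, where $A>0$ and either $1/2<\nu<1$, or $\nu=1$ and $2A\mu>1$. Then $a_n^{-1/2}(X_n-\theta)$ is asymptotically normal with mean 0 and covariance (4.5).*

PROOF. Existence and uniqueness follow from Minty's theorem. By (4.2),

$$E(|X_{n+1}-\theta|^2\mid X_n)\le(1-2\mu a_n+Da_n^2)|X_n-\theta|^2+Da_n^2.$$

The almost supermartingale theorem [16] gives $X_n\to\theta$ with probability one. By (2.2) and (4.4), $[Bu,u]\ge\mu|u|^2$ on $U$. So Theorem 2 applies. ∎

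An exceptional set cannot be avoided, even among levels at which the root varies smoothly.

EXAMPLE 1. Let $C=R^2$. Let $M$ be the gradient of the convex function $F(u,v)=\frac12(u^4+4v^2)^{1/2}$, with $M(0)=0$. For $|\alpha_2|<1$ the root is

$$u=\alpha_1(1-\alpha_2^2)^{-1/2},\qquad v=\tfrac12\alpha_1^2\alpha_2(1-\alpha_2^2)^{-3/2}.$$

This is analytic in $\alpha$, with derivative $\operatorname{diag}(1,0)$ at 0. Take $\alpha=0$, $a_n=1/n$, and standard normal errors. Since $[M(x),x]\ge F(x)$, the argument used for Theorem 2′ gives $X_n=(u_n,v_n)\to0$. Formula (4.5), with $U$ the first axis and $B=1$, would make $\xi_n=n^{1/2}u_n$ asymptotically standard normal. We show that it is not.

The first coordinate of $M(X_n)$ is $h_nu_n$, where $h_n=u_n^2(u_n^4+4v_n^2)^{-1/2}\le1$. Let $f$ be smooth, even, nonconstant and nondecreasing on $[0,\infty)$, with $f'$ of compact support. Taylor's formula gives

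$$n\{Ef(\xi_{n+1})-Ef(\xi_n)\}=\tfrac12E\{f''(\xi_n)-\xi_nf'(\xi_n)\}+E\{(1-h_n)\xi_nf'(\xi_n)\}+o(1).$$

Suppose that $\xi_n$ were asymptotically standard normal. The first expectation on the right would tend to 0. Given $X_{n-1}$ and $u_n$, the variable $v_n$ is normal with standard deviation $1/(n-1)$. So $|v_n|\ge1/n$ with conditional probability at least $c$, and in that case $h_n\le\xi_n^2(\xi_n^4+4)^{-1/2}$. The second expectation would thus stay away from 0. Then $Ef(\xi_n)\to\infty$, which is impossible because $f$ is bounded.

**5. An Efficient Procedure.** Sacks observed at the end of Section 5 of [17] that matrix gains can reduce the limiting covariance when $B$ is known. In our setting neither $B$ nor the space $U$ is known. We keep scalar gains, and use an estimate of $H$ to correct the output of each run by a Newton step. Estimating the slope by differences goes back to Venter [19].

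In this section $\rho=0$. Fix $\hat x_0\in C$. Stage $j=1,2,\dots$ has two parts.

*Pilot runs.* For each $b\in\{0,e_1,\dots,e_q\}$, start at $\hat x_0$ and perform $j^9$ steps of

$$X\ \longmapsto\ \operatorname{proj}_C\{X-j^{-6}(Y(X)+j^{-2}X-\alpha-b/j)\}.$$

Call the final point $v_j(b)$. Let $H_j$ be the matrix with columns $j\{v_j(e_l)-v_j(0)\}$.

*Main run.* Let $x_j$ be the point nearest to $\hat x_{j-1}$ in $C\cap(v_j(0)+j^{-1}\mathbb B)$. Starting from $x_j$, perform $2^j$ steps of (4.1) with constant gain $2^{-j}$. For each step record

$$X_i^*=X_i+2^jH_j(X_{i+1}-X_i).$$

Let $\hat x_j$ be the average of these $2^j$ vectors.

After $n$ observations in all, including those in the pilot runs, let $\hat\theta_n$ be the average of all the vectors $X_i^*$ recorded so far. The procedure depends only on $C$, $\alpha$ and the starting point.

THEOREM 3. *Let $M$ be monotone on $C$ and let (A2) hold. Let $\alpha\notin\mathcal N$ be a level with a root $\theta$, and assume (A3) there. Then the root is unique, it is differentiable as a function of the level at $\alpha$, and its derivative is $H$. Moreover,*

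$$n^{1/2}(\hat\theta_n-\theta)=-n^{-1/2}\sum HZ_i+o_p(1), \tag{5.1}$$

*where the sum is over the steps made so far in main runs. The left side is asymptotically normal with mean 0 and covariance $H\pi H^\top$.*

PROOF. The map $\Psi=I-T$ also satisfies (2.1), and its derivative $I-J$ at $\gamma$ is invertible. By (2.2), $[(I-J)y,y]\ge c|y|^2$. Differentiability, followed by monotonicity along rays, gives for some $\delta>0$

$$[\Psi(\gamma+y)-\alpha,y]\ge c|y|\min(|y|,\delta).$$

For $\alpha'$ near $\alpha$, the equation $\Psi(\gamma')=\alpha'$ therefore has a solution, by Brouwer's theorem, and every solution has $\gamma'-\gamma=O(|\alpha'-\alpha|)$. By (4.3), all roots $\theta'$ at level $\alpha'$ satisfy

$$\theta'=\theta+H(\alpha'-\alpha)+o(|\alpha'-\alpha|). \tag{5.2}$$

This proves the assertions about the root.

Consider next a pilot run. By Minty's theorem there is a point $\theta_j$ which is a root at level $\alpha_j=\alpha+b/j-j^{-2}\theta_j$. Monotonicity gives $j^{-2}|\theta_j-\theta|\le1/j+j^{-2}|\theta|$, so $\alpha_j\to\alpha$. By (5.2), $\theta_j$ is bounded. A second use of (5.2) gives $\theta_j=\theta+Hb/j+o(1/j)$.

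By (4.2),

$$[M(x)+j^{-2}x-\alpha-b/j,\ x-\theta_j]\ge j^{-2}|x-\theta_j|^2.$$

For large $j$, the mean square distances $m_i$ of the pilot iterates from $\theta_j$ thus satisfy $m_{i+1}\le(1-j^{-8})m_i+Dj^{-12}$. Hence $E|v_j(b)-\theta_j|^2=O(j^{-4})$. By the Borel-Cantelli lemma,

$$v_j(b)=\theta+Hb/j+o(1/j)$$

with probability one. In particular $H_j\to H$.

We can therefore choose $j_0$ and constants $\epsilon_j\to0$ so that the events

$$\Omega_j=\{\|H_l-H\|\le\epsilon_l\text{ and }|v_l(0)-\theta|\le1/l\text{ for }j_0\le l\le j\}$$

decrease to an event $\Omega_\infty$ of probability as close to 1 as we wish. The event $\Omega_j$ is determined before the $j$th main run. On it, $\theta$ belongs to the convex set used to define $x_j$, and so

$$|x_j-\theta|\le\min(2/j,\ |\hat x_{j-1}-\theta|). \tag{5.3}$$

Apply Lemma 4 to this run, conditionally on its past, with $t_j=\max(|x_j-\theta|,2^{-j/2})$. Multiply (4.8) by $H$, use (4.7), and use (4.6) to replace $H$ by $H_j$ in the term $H(X_k-X_1)$. On $\Omega_j$, uniformly for $m\le2^j$, we get

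$$2^{-j}\sum_{i\le m}(X_i^*-\theta+HZ_i)=o_1(t_j). \tag{5.4}$$

Take $m=2^j$ and use (5.3). The numbers $b_j=2^{j/2}E(|x_j-\theta|;\Omega_j)$ satisfy $b_{j+1}\le o(1)b_j+D$, so they are bounded.

It follows from (5.4) that run $j$, or any initial part of it, contributes $o_1(2^{j/2})$ to $\sum(X_i^*-\theta+HZ_i)$ on $\Omega_\infty$. The total contribution of the runs with $j\ge j_0$ is $o_1(n^{1/2})$. The earlier runs contribute a fixed random vector, and the pilot runs use only $O((\log n)^{10})$ observations. This proves (5.1).

Finally, replace $PZ_i$ by an independent normal vector with covariance $\pi$ whenever step $i$ belongs to a run $j$ with $j<j_0$ or for which $\Omega_j$ fails. On $\Omega_j$, (4.6) and (5.3) show that the iterates have mean square distance $O(j^{-2})$ from $\theta$. By (A2) and (A3), the conditional covariances of the modified errors tend to $\pi$ in mean, and the Lindeberg condition holds. Since $H=HP$ and the probability of $\Omega_\infty$ is arbitrarily close to 1, the martingale central limit theorem gives the last assertion. ∎

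The covariance in Theorem 3 is efficient in the usual sense. Suppose that the errors are normal with a fixed nonsingular covariance, and that the regression function is known to be $M+b$, with only the vector $b$ unknown. Whatever the design, the residuals $Y(X_i)-M(X_i)$ are independent normal vectors with mean $b$. By (5.2), the root is $\theta-Hb+o(|b|)$. The convolution and local asymptotic minimax theorems ([18], Theorems 8.8 and 8.11) give the normal law with covariance $H\pi H^\top$ as the bound at $b=0$, and (5.1) is the expansion of a best regular estimator. Thus, to first order, nothing is lost by knowing only that $M$ is monotone.

In the usual sampling model for monotone variational inequalities, (A3) need not be assumed.

THEOREM 3′. *Let $Y(x)=m(x,S)$, with an independent copy of $S$ for each observation. Suppose that $m$ is measurable, that each $m(\cdot,s)$ is monotone on $R^q$, and that $|m(x,s)|\le k(s)(1+|x|)$ with $Ek(S)^2<\infty$. Then the conclusions of Theorem 3 hold at every level $\alpha\notin\mathcal N$ which has a root, with $\pi$ the covariance of $Pm(\theta,S)$.*

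PROOF. Only (A3) needs proof. If $v$ is a cluster value of $M(x)$ as $x\to\theta$ in $R^q$, then $\theta$ is a root at level $v$. So $T$ is constant on the segment from $\gamma=\alpha+\theta$ to $v+\theta$. Hence $J(v-\alpha)=0$, that is, $Pv=P\alpha$.

For $e\in U$, the variables

$$[m(\theta+\delta e,S)-m(\theta-\delta e,S),e]$$

therefore have expectations tending to 0 as $\delta\downarrow0$. They are nonnegative and decrease as $\delta$ decreases, so they tend to 0 with probability one.

By monotonicity, $[m(\theta,S),e]$ and all cluster values of $[m(x,S),e]$ at $\theta$ lie between $[m(\theta-\delta e,S),e]$ and $[m(\theta+\delta e,S),e]$. Thus $Pm(x,S)\to Pm(\theta,S)$ with probability one. Dominated convergence gives (A3). ∎

**6. Concluding Remarks.** The set $\mathcal N$ is not described explicitly. Our theorems therefore do not replace results such as those of [4] and [17], whose hypotheses can be checked at a prescribed level. If $\alpha$ is perturbed by an independent random vector with a density, however small the perturbation, the new level avoids $\mathcal N$ with probability one. The conclusions then concern the root at that level.

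The limits are taken for a fixed problem. The proof of Theorem 1 uses compactness and gives no rate of approach to normality. The exponents in the pilot runs were chosen to make the proof short, without regard to moderate sample sizes.

For $\rho\ge0$, Theorem 2 does not assert that the Robbins-Monro procedure converges. We have also not treated the Kiefer-Wolfowitz procedure, in which finite differences taken across a corner introduce a bias that Theorem 1 does not control.
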